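# A Sharp Threshold for the Almost Sure Convergence of a Stochastic Trust-Region Method with Inexact Restoration under Dependent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider SIRTR, a stochastic inexact restoration trust-region method for finite sums of bounded-below functions with Lipschitz gradients, whose values are bounded along the iterates. Its gradients are known to vanish almost surely if each iteration is accurate with probability above 1/2 given the whole past. We determine how far this result extends when accuracy is recovered only geometrically fast, under a drift condition with rate $\rho<1$. For every $\rho$, the expected $O(\epsilon^{-2})$ complexity and liminf-type convergence persist. Convergence of the whole gradient sequence is guaranteed if and only if $\gamma^2\rho\le1$, where $\gamma$ is the radius enlargement factor. When $\gamma^2\rho>1$, we construct a problem on which the iterates are bounded and almost surely have a nonstationary accumulation point, although the gradient is exact outside arbitrarily rare outages of a single data point. If the outage lengths follow a power law, suitable problems fail with probability arbitrarily close to one for every $\gamma>1$.

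**Keywords:** trust-region methods; inexact restoration; dependent sampling; non-convergence

**MSC:** 65K05; 90C30; 90C15

## 1. Introduction

Trust-region methods with random models address the problem

$$\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x) \tag{1}$$

by replacing $f_N$ and its gradient with averages over subsamples. Their theory asks that each model be accurate with a fixed probability, conditionally on the entire past [1–3]. This rules out sampling errors that persist, such as those caused by part of the data being unavailable for several consecutive iterations.

The stochastic inexact restoration trust-region method (SIRTR) was introduced by Bellavia, Krejić, Morini and Rebegoldi [4], who bounded the expected time needed to reach $\|\nabla f_N\|\le\epsilon$. Under the same hypotheses, Bellavia, Morini and Rebegoldi [5] strengthened the conclusion to $\nabla f_N(X_k)\to0$ with probability one. Thanks to inexact restoration, the squared radii of SIRTR are summable along every realization, however the function and gradient samples are drawn. The method is thus well suited to dependent samples, and one may ask whether the step from [4] to [5] is still possible for them.

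We answer this question for sampling processes that forget their past geometrically fast and satisfy a drift condition with rate $\rho$ (Assumption 3). Let $\gamma>1$ be the factor by which the radius is updated. Under the smoothness and boundedness hypotheses of [5], we prove the following.

- The complexity order of [4] and the liminf-type result of [5] hold for every $\rho<1$ (Theorem 1).
- The lim-type result of [5] holds if $\gamma^2\rho\le1$ (Theorem 2).
- If $\gamma^2\rho>1$, there is a problem on which the lim-type result fails with probability one. This is so for all values of the other parameters, and with a probability of accuracy arbitrarily close to one (Theorem 3).
- For outages with power-law lengths, no value of $\gamma>1$ guarantees lim-type convergence (Theorem 4).

For the value $\gamma=2$ used in [5], the threshold is $\rho=1/4$.

To our knowledge, the existing lim-type results for random models all assume accuracy conditionally on the past at every iteration. Scheinberg and Xie [6] allow corrupted gradients within a framework of this conditional kind. The closest negative result is due to Huang and Zhang [7], who show that probabilistic direct search can stall when the probability of a good direction is too small. In our examples, accurate iterations are the overwhelming majority and the method does not stall. Yuan [8] separated liminf from lim for a deterministic trust-region method accepting simple decrease, whereas SIRTR imposes sufficient decrease. Markovian samples are well studied for methods with prescribed step sizes [9,10].

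Several of our tools are borrowed. Lemma 3 is a one-sided form of the Poisson equation technique [9], and the counting argument in Theorem 1 follows [11]. Interpolating a prescribed run is a standard device for lower bounds [12]. Letting a function decrease along an arc of critical points goes back to Whitney [13].

Section 2 recalls the method. Section 3 contains the convergence results, and Section 4 shows that they are sharp. Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb 1_A$ is the indicator of the event $A$, and $\mathbb C$ is identified with $\mathbb R^2$. The random iterate, radius and gradient estimate are $X_k,\Delta_k,G_k$, with realizations $x_k,\delta_k,g_k$.

## 2. The SIRTR Method

We write $f_M$ for the average of the $\phi_i$ over a chosen index set of cardinality $M$. SIRTR treats $M=N$ as a constraint, whose violation is measured by a function $h$.

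**Assumption 1.** *The function $h:\{1,\dots,N\}\to\mathbb R$ is decreasing, $h(N)=0$, and $h(M)\ge\underline h>0$ for $M<N$.*

The predicted and actual reductions at iteration $k$ are

$$\mathrm{Pred}_k(\theta)=\theta\big(f_{N_k}(x_k)-m_k(p_k)\big)+(1-\theta)\big(h(N_k)-h(\widetilde N_{k+1})\big),$$

$$\mathrm{Ared}_k(\theta)=\theta\big(f_{N_k}(x_k)-f_{N^t_{k+1}}(x_k+p_k)\big)+(1-\theta)\big(h(N_k)-h(N^t_{k+1})\big).$$

Here $f_{N_k}(x_k)$ is the estimate stored when $x_k$ was accepted, or the initial estimate if no step has been accepted yet.

**Algorithm 1** (SIRTR [4,5]). Choose $x_0$, $N_0\in\{1,\dots,N\}$, $\eta_1,\theta_0,r\in(0,1)$, $\gamma>1$, $\mu,\eta_2>0$ and $0<\delta_0<\delta_{\max}$. For $k=0,1,\dots$:

1. If $k=0$ or iteration $k-1$ was successful, pick $\widetilde N_{k+1}\in\{N_k,\dots,N\}$ with $h(\widetilde N_{k+1})\le rh(N_k)$. Otherwise, keep $\widetilde N_{k+1}=\widetilde N_k$.
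2. If $N_k=N$, let $N^t_{k+1}=N$. Otherwise, pick $N^t_{k+1}$ with $h(N^t_{k+1})-h(\widetilde N_{k+1})\le\mu\delta_k^2$.
3. Select a function sample of size $N^t_{k+1}$ and a gradient sample. Let $g_k$ be the average of $\nabla\phi_i(x_k)$ over the latter. Put $p_k=-\delta_kg_k/\|g_k\|$ (with $p_k=0$ if $g_k=0$) and $m_k(p_k)=f_{N^t_{k+1}}(x_k)+g_k^Tp_k$.
4. Let $\theta_{k+1}$ be the largest $\theta\in(0,\theta_k]$ such that $\mathrm{Pred}_k(\theta)\ge\eta_1(h(N_k)-h(\widetilde N_{k+1}))$.
5. The iteration is successful if $\mathrm{Ared}_k(\theta_{k+1})\ge\eta_1\mathrm{Pred}_k(\theta_{k+1})$ and $\|g_k\|\ge\eta_2\delta_k$. In that case, set $x_{k+1}=x_k+p_k$, $N_{k+1}=N^t_{k+1}$ and $\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}$. Otherwise, set $x_{k+1}=x_k$, $N_{k+1}=N_k$ and $\delta_{k+1}=\delta_k/\gamma$.

Step 2 gives, for $\theta\in(0,1)$,

$$\mathrm{Ared}_k(\theta)-\mathrm{Pred}_k(\theta)\ge\theta\big(m_k(p_k)-f_{N^t_{k+1}}(x_k+p_k)\big)-\mu\delta_k^2. \tag{2}$$

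## 3. Convergence Analysis

### 3.1. Preliminary Results

We keep the hypotheses on the problem made in [5].

**Assumption 2.** *Every $\phi_i$ has an $L$-Lipschitz gradient. There are constants $f_{low},f_{up}$ such that $\phi_i\ge f_{low}$ on $\mathbb R^n$ and $\phi_i(x_k)\le f_{up}$ for all $i$, all $k$ and all realizations.*

**Lemma 1** ([4]; [5], Lemma 1 and Theorem 1). *Under Assumptions 1 and 2, Step 4 is well defined, and there is a constant $D$ such that every realization satisfies $\sum_k\delta_k^2\le D$.*

Given $\nu>0$, define

$$\mathcal G_k=\{\|\nabla f_N(X_k)-G_k\|\le\nu\Delta_k\},\qquad B_k=2\cdot\mathbb 1_{\mathcal G_k}-1 .$$

In [4,5] the gradient of the function sample must be accurate too. The following variant of [5, Lemma 3] does without this second requirement.

**Lemma 2.** *Under Assumptions 1 and 2, there is $c_0>0$ with the following property. If $\epsilon\in(0,1]$, $\mathcal G_k$ occurs, $\|\nabla f_N(x_k)\|>\epsilon$ and $\delta_k\le c_0\epsilon$, then iteration $k$ is successful and $\delta_{k+1}=\gamma\delta_k$.*

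**Proof.** For small $c_0$ we have $\gamma\delta_k\le\delta_{\max}$ and $\|g_k\|\ge\epsilon/2\ge\eta_2\delta_k$. If $N_k=N$, then at $\theta=\theta_{k+1}$

$$\mathrm{Ared}_k-\eta_1\mathrm{Pred}_k\ge\theta_{k+1}\delta_k\big((1-\eta_1)\|g_k\|-(\nu+L/2)\delta_k\big).$$

Suppose $N_k<N$. By Assumption 2, every subsampled gradient at $x_k$ has norm at most $g_{\max}=\sqrt{2L(f_{up}-f_{low})}$. Step 1 ensures $h(\widetilde N_{k+1})\le rh(N_k)$ at every iteration. Hence Step 4 and (2) yield

$$\mathrm{Ared}_k-\eta_1\mathrm{Pred}_k\ge\eta_1(1-\eta_1)(1-r)\underline h-2g_{\max}\delta_k-(L/2+\mu)\delta_k^2 .$$

Both lower bounds are nonnegative when $c_0$ is small. □

### 3.2. Convergence under Dependent Sampling

Let $\{\mathcal F_k\}$ be a filtration such that $X_k$ and $\Delta_k$ are $\mathcal F_k$-measurable and $\mathcal G_k\in\mathcal F_{k+1}$.

**Assumption 3.** *There are constants $\pi\in(1/2,1]$, $\lambda,\rho\in(0,1)$, $b\ge0$ and an adapted process $V_k\ge0$, with $\mathbb E(V_0)<\infty$, such that for all $j,k\ge0$*

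$$\mathbb P(\mathcal G_{k+j}\mid\mathcal F_k)\ge\pi-\lambda^jV_k,\qquad \mathbb E(V_{k+1}\mid\mathcal F_k)\le\rho V_k+b. \tag{3}$$

The usual requirement, accuracy with probability above 1/2 given the whole past, is the case $V_k=0$.

Assumption 3 also covers Markovian sampling. Let $Z_k$ be an irreducible aperiodic Markov chain with respect to $\{\mathcal F_k\}$, on a countable space. Suppose that its kernel satisfies $PW\le\rho W+b'\mathbb 1_C$, with $W\ge1$, $\mathbb E(W(Z_0))<\infty$ and $C$ finite. If $\mathcal G_k$ occurs whenever $Z_k$ lies in a set of stationary probability $\pi>1/2$, then (3) holds with $V_k$ a multiple of $W(Z_k)$ [14, Theorem 15.0.1]. For a finite chain, $V_k$ is bounded and every $\rho$ is admissible.

Put $\kappa=2\pi-1$. Our first lemma shows that a large value of $V_k$ delays accurate iterations only logarithmically.

**Lemma 3.** *Under Assumption 3, there is $c_1>0$ such that all bounded stopping times $\sigma\le\tau$ satisfy*

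$$\mathbb E(\tau-\sigma\mid\mathcal F_\sigma)\le\frac2\kappa\,\mathbb E\Big(\sum_{k=\sigma}^{\tau-1}B_k\,\Big|\,\mathcal F_\sigma\Big)+c_1\big(1+\log(1+V_\sigma)\big).$$

**Proof.** Choose $R\ge1$ with $4b/((1-\rho)R)\le\kappa/2$, and an integer $\ell\ge1$ with $\lambda^\ell\le1/R$. Define

$$H_k=\sum_{j=0}^{\ell-1}\mathbb E(1-B_{k+j}\mid\mathcal F_k)+\frac4{1-\rho}\log\Big(1+\frac{V_k}R\Big)\ge0 .$$

Given $\mathcal F_k$, the expected increment of the first term is $\mathbb E(B_k-B_{k+\ell}\mid\mathcal F_k)$. By (3),

$$\mathbb E(B_{k+\ell}\mid\mathcal F_k)\ge\kappa-2\min\{1,V_k/R\}\ge\kappa-\frac{4V_k}{R+V_k}.$$

By Jensen's inequality and $\log t\le t-1$, the expected increment of the second term is at most

$$\frac4{1-\rho}\cdot\frac{b-(1-\rho)V_k}{R+V_k}\le\frac\kappa2-\frac{4V_k}{R+V_k}.$$

Thus $H_k+\sum_{i<k}(\kappa/2-B_i)$ is a supermartingale. The claim follows from optional stopping, since $H_\tau\ge0$ and $H_\sigma\le2\ell+4\log(1+V_\sigma)/(1-\rho)$. □

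**Theorem 1.** *Let Assumptions 1–3 hold, and let $K_\epsilon=\inf\{k:\|\nabla f_N(X_k)\|\le\epsilon\}$. There is a constant $c$, independent of $\epsilon\in(0,1]$, such that $\mathbb E(K_\epsilon)\le c\epsilon^{-2}$. Moreover, $\liminf_k\|\nabla f_N(X_k)\|=0$ almost surely.*

**Proof.** Fix $k_0$, and let $K$ be the first $k\ge k_0$ with $\|\nabla f_N(X_k)\|\le\epsilon$. We always have $\Delta_{k+1}\ge\Delta_k/\gamma$. Therefore Lemma 2 implies

$$B_k\le\log_\gamma\frac{\Delta_{k+1}}{\Delta_k}+2\cdot\mathbb 1_{\{\Delta_k>c_0\epsilon\}},\qquad k_0\le k<K. \tag{4}$$

By Lemma 1, any sum of these terms starting at $k_0$ is at most $k_0+\log_\gamma(\delta_{\max}/\delta_0)+2D/(c_0\epsilon)^2$. Apply Lemma 3 with $\sigma=k_0$ and $\tau=\min\{K,\bar k\}$, and let $\bar k\to\infty$. For $k_0=0$ this gives the complexity bound. For arbitrary $k_0$ and $\epsilon$, it shows that $K<\infty$ almost surely. □

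**Theorem 2.** *Let Assumptions 1–3 hold with $\gamma^2\rho\le1$. Then*

$$\mathbb P\Big(\lim_{k\to\infty}\|\nabla f_N(X_k)\|=0\Big)=1 .$$

**Proof.** Since $\Delta_{k+1}\le\gamma\Delta_k$, Lemma 1 and (3) show that

$$\Delta_k^2V_k+\gamma^2b\Big(D-\sum_{i<k}\Delta_i^2\Big)$$

is a nonnegative supermartingale. Hence

$$\sup_k\Delta_k^2V_k<\infty\quad\text{almost surely}. \tag{5}$$

Fix $\epsilon\in(0,1]$, $\Lambda\ge1$ and $\bar\delta\le\min\{1,c_0\epsilon\}$. Given $k$, let $\tau$ be the first $i\ge k$ such that

$$\|\nabla f_N(X_i)\|\le\epsilon,\quad\text{or}\quad\Delta_i>\bar\delta,\quad\text{or}\quad\Delta_i^2V_i>\Lambda .$$

It is finite almost surely by Theorem 1. We estimate the distance travelled between times $k$ and $\tau$.

Say that iteration $i$ has level $l\ge0$ if $\gamma^{-l-1}\bar\delta<\Delta_i\le\gamma^{-l}\bar\delta$. Let $\sigma_l$ be the first iteration of level $l$ in $[k,\tau)$, with $\sigma_l=\tau$ if there is none. On $\{\sigma_l<\tau\}$ we have $V_{\sigma_l}\le\Lambda\gamma^{2l+2}/\bar\delta^2$. Furthermore, (4) holds before $\tau$ with a vanishing indicator, so

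$$\sum_{i=\sigma_l}^{i'}B_i\le l+2\qquad\text{for }\sigma_l\le i'<\tau .$$

Apply Lemma 3 to the truncations of $\sigma_l$ and $\tau$, and pass to the limit. This gives

$$\mathbb E(\tau-\sigma_l\mid\mathcal F_k)\le c_2\big(l+1+\log(\Lambda/\bar\delta^2)\big).$$

At most $\tau-\sigma_l$ iterations in $[k,\tau)$ have level $l$. Summing over the levels,

$$\mathbb E\Big(\sum_{i=k}^{\tau-1}\Delta_i\,\Big|\,\mathcal F_k\Big)\le c_3\,\bar\delta\,\big(1+\log(\Lambda/\bar\delta^2)\big), \tag{6}$$

where $c_2,c_3$ do not depend on $k,\epsilon,\Lambda,\bar\delta$. Now choose $\bar\delta$ so that the right-hand side is at most $\epsilon/(2L)$.

Let $E_{k_0}$ be the event that $\Delta_i\le\bar\delta$ and $\Delta_i^2V_i\le\Lambda$ for all $i\ge k_0$, and let $k\ge k_0$. On $E_{k_0}\cap\{\|\nabla f_N(X_k)\|>2\epsilon\}$ we have $\|\nabla f_N(X_\tau)\|\le\epsilon$, so the sum in (6) exceeds $\epsilon/L$. By Markov's inequality,

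$$\mathbb P(E_{k_0}\mid\mathcal F_k)\le\tfrac12\quad\text{on }\{\|\nabla f_N(X_k)\|>2\epsilon\}.$$

Lévy's zero–one law states that $\mathbb P(E_{k_0}\mid\mathcal F_k)\to1$ almost surely on $E_{k_0}$. Consequently, $\limsup_k\|\nabla f_N(X_k)\|\le2\epsilon$ almost surely on $E_{k_0}$.

As $\Delta_k\to0$, the union of the events $E_{k_0}$ contains $\{\sup_k\Delta_k^2V_k\le\Lambda\}$. Let $\Lambda\to\infty$, use (5), and then let $\epsilon\to0$. □

## 4. Sharpness of the Threshold

The idea of the example is as follows. A run of $\ell$ inaccurate iterations can occur once in about $\rho^{-\ell}$ iterations, and it can raise the radius by a factor $\gamma^\ell$. Waiting for it at radius $\gamma^{-\ell}$ uses up about $(\gamma^2\rho)^{-\ell}$ of the budget $D$ in Lemma 1. If $\gamma^2\rho>1$, infinitely many such runs are affordable. We build a problem that recognizes them and uses each one to move through a region where the gradient is large.

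### 4.1. Outage Samplers

Let $N\ge2$, and let $J$ be a nonempty proper subset of $\{1,\dots,N\}$, for instance $J=\{1,\dots,N-1\}$. Write $f_J$ for the average over $J$.

Let $\xi$ be a nonnegative integer random variable with $\mathbb P(\xi=0)>0$ and $\mathbb E(\xi)<\infty$. Define a Markov chain, independent of any other randomness in the algorithm, by $Z_0=0$ and

$$Z_{k+1}=\begin{cases}Z_k-1,&Z_k\ge1,\\ \text{an independent copy of }\xi,&Z_k=0.\end{cases}$$

The *outage sampler* uses

$$G_k=\nabla f_N(X_k)\ \text{ if }Z_k\le1,\qquad G_k=\nabla f_J(X_k)\ \text{ if }Z_k\ge2 .$$

Iterations of the second kind are called outages. Their timing depends neither on the problem nor on the iterates.

**Lemma 4.** *We have $\mathbb P(Z_k\ge2)\le\mathbb E(\xi)$ for all $k$. If $\mathbb E(\xi)\le1-\pi$ and $\mathbb E(\rho^{-\xi})<\infty$, the outage sampler satisfies Assumption 3 with these values of $\pi$ and $\rho$, on every problem.*

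**Proof.** If $Z_k\ge2$, then for some $i\ge0$ the chain jumped at time $k-i$ to a value at least $i+2$. This has probability at most $\sum_{i\ge0}\mathbb P(\xi\ge i+2)\le\mathbb E(\xi)$.

Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_k$ and the run before iteration $k$. Take $V_k=\rho^{-Z_k}$, $\lambda=\rho$ and $b=\mathbb E(\rho^{-\xi})$. The drift inequality in (3) is immediate. The accuracy inequality is vacuous for $j<Z_k$. For $j\ge Z_k$ it follows from the first claim, because the chain is in state 0 at time $k+Z_k$. □

The construction needs the following property of $\xi$.

**Assumption 4.** *There are positive integers $T_s$ and $n_s$, with $n_s$ nondecreasing and unbounded, such that $q_s=\mathbb P(\xi>2T_s)>0$ and*

$$\sum_s\frac{T_s\gamma^{-2n_s}}{q_s}<\infty,\qquad \varepsilon_s(c):=\frac{\mathbb P(2T_s\le\xi\le2T_s+n_s+c)}{q_s}\xrightarrow[s\to\infty]{}0\quad\text{for each }c>0 .$$

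### 4.2. Construction of the Problem

Fix the parameters of Algorithm 1, a sampler satisfying Assumption 4, and a tolerance $\alpha>0$. If, for each $c$, $\varepsilon_s(c)=0$ for all large $s$, we also allow $\alpha=0$.

We use two classical results.

*Assouad's theorem* [15], applied to $[0,1]$ with exponent $1/2$, provides absolute constants $n_*$ and $A$ and a curve $w:[0,1]\to\mathbb R^{n_*}$ with

$$|t-t'|^{1/2}\le\|w(t)-w(t')\|\le A|t-t'|^{1/2}. \tag{7}$$

If $t+a^2\le1$, continuity gives $t'\in[t+a^2/A^2,\,t+a^2]$ with $\|w(t')-w(t)\|=a$. We call the passage from $t$ to $t'$ an *advance by $a$*.

*Whitney's extension theorem* [16, Chapter VI, Theorem 4] concerns a bounded scalar function $u$ and a bounded vector function $U$ on a subset of a Euclidean space. Suppose that, for some $C$ and all $x,x'$ in the subset,

$$\|U(x)-U(x')\|\le C\|x-x'\|,\qquad |u(x')-u(x)-U(x)^T(x'-x)|\le C\|x-x'\|^2. \tag{8}$$

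Then $u$ extends to a bounded function on the whole space whose gradient is Lipschitz and equals $U$ on the subset. The subset need not be closed, since (8) passes to its closure.

We first construct a directed graph in $\mathbb R^{n_*}\times(\mathbb R^{n_*}\times\mathbb C)$. Its edge lengths are among the numbers $a_l=\delta_0\gamma^{-l}$, $l\ge1$.

**Loops.** We start with the factor $\mathbb R^{n_*}\times\mathbb C$. Its points will have the form $y=(w(\tau),v)$, and we call $\tau=\tau(y)$ the clock of $y$.

Put $\zeta=\frac12+\mathrm i\sqrt{\gamma^2-1/4}$ and $v_l=\delta_0\zeta^{-l}$. Since $|\zeta|=|\zeta-1|=\gamma$, we have

$$|v_l|=a_l,\qquad|v_{l-1}-v_l|=a_{l-1}.$$

Choose integers $1\le l_1<l_2<\cdots$ with $6\sum_ja_{l_j}\le1$, and set $\tau_1=0$. Given $\tau_j$, define the base point $o_j=(w(\tau_j),0)$. Loop $j$ has two parts.

- The *ramp* consists of the points $y_{j,l}=(w(\tau_j),v_l)$, $l\ge l_j$. For $l>l_j$, the successor of $y_{j,l}$ is $y_{j,l-1}$.
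- The *crossing* starts at $y_{j,l_j}$. The coordinate $v$ moves outwards along its ray in increments $a_{l_j}/2$ until $|v|\ge1$, and then moves back to $0$ in the same increments. At each step the clock advances by $\sqrt3\,a_{l_j}/2$, so the step has length $a_{l_j}$. The final point is $o_{j+1}$, which defines $\tau_{j+1}$.

The crossing has $C_j\le6/a_{l_j}$ steps. It increases the clock by at most $6a_{l_j}$, so all advances are possible.

Base points are not counted as loop points. For a loop point $y$, let $y^+$ be its successor and let $e(y)=\|y^+-y\|$. On loop $j$ we have $e(y)\le a_{l_j}$.

The clock values of loop $j$ differ from all other clock values by at least $3a_{l_j}^2/(4A^2)$. Points sharing a clock value belong to a single ramp or are its base point, and their moduli $|v|$ are $0$ or geometrically spaced. Together with (7), this gives $c_*>0$ such that, for any base or loop point $y'$,

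$$\begin{aligned}\|y-y'\|&\ge c_*e(y)&&\text{if $y\ne y'$ is a loop point},\\ \|o_j-y'\|&\ge c_*a_{l_j}&&\text{if $y'\ne o_j$ is not on ramp $j$}.\end{aligned} \tag{9}$$

**Nodes.** By Assumption 4, we can choose $s_0\le s_1\le\cdots$ such that

$$\sum_{s\ge s_0}\lceil1/q_s\rceil(T_s+3)a_{n_s}^2\le1$$

and, for every $j\ge1$,

$$n_{s_{j-1}}>l_j,\qquad 2\varepsilon_s(2C_j)\le\alpha2^{-j}\quad\text{for all }s\ge s_j. \tag{10}$$

Divide the integers $i=0,1,\dots$, called nodes, into consecutive stages $s=s_0,s_0+1,\dots$. Stage $s$ consists of $\lceil1/q_s\rceil$ consecutive *tests*, each made of $T_s+3$ nodes. Put $d_i=a_{n_s}$ for the nodes of stage $s$.

Let $t_0=0$, and obtain $t_{i+1}$ from $t_i$ by an advance by $d_i$. The $d_i$ are nonincreasing, so

$$\|w(t_i)-w(t_{i'})\|\ge\max\{d_i,d_{i'}\}/A\qquad(i\ne i'). \tag{11}$$

We abbreviate the point $(w(t_i),y)$ by $[i,y]$.

**The graph.** *Lane $j$* consists of the vertices $[i,o_j]$ with $i$ in a stage $s\ge s_{j-1}$. A test of stage $s$ is *active* on lane $j$ if $s\ge s_j$. Each lane vertex has a single outgoing edge. This edge leads to $[i+1,o_j]$, unless $i$ is the first node of an active test.

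Consider an active test with first node $i_0$, and write $T=T_s$. For $0\le u\le T+2$, put

$$P_u=[i_0+u,o_j],\qquad Q_u=[i_0+u,y_{j,n_s}].$$

We add the following edges.

- The edges $P_0\to Q_0$ and $Q_0\to Q_1$.
- From $Q_1$, an edge labelled $N$ to $Q_2$ and an edge labelled $J$ to $P_1$.
- From $Q_u$, $2\le u\le T+1$, an edge labelled $J$ to $Q_{u+1}$ and an edge labelled $N$ to $P_u$.
- From $Q_{T+2}$, the path $[i,y]\to[i,y^+]$, with $i=i_0+T+2$, which follows loop $j$ and ends at the vertex $[i,o_{j+1}]$ of lane $j+1$.

We call $Q_0,\dots,Q_{T+1}$ *track vertices*. The vertices of the last path, including $Q_{T+2}$ and excluding the endpoint, are *loop vertices*.

Let $x^N$ and $x^J$ be the successors of a vertex $x$ along the edges with these labels. They coincide if $x$ has only one outgoing edge. Both are at the same distance $d(x)$ from $x$. For $x=[i,y]$, this distance is $e(y)$ if $x$ is a loop vertex, and $d_i$ otherwise. The vertex set is bounded, and every edge $x\to x'$ satisfies

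$$d(x')\le\gamma d(x)\le\delta_0. \tag{12}$$

**Values.** Define

$$F([i,y])=-3A^2t_i-2A^2\tau(y)-\varrho(y)+\varsigma([i,y]).$$

Here $\varrho(y)=|v|^2$ on ramps, and $\varrho(y)=0$ elsewhere. The correction $\varsigma$ equals $2d_i^2$ at the vertices $Q_1,\dots,Q_{T+1}$ of active tests, and vanishes elsewhere. Every edge $x\to x'$ satisfies

$$F(x)-F(x')\ge c_Fd(x)^2,\qquad c_F=\min\{1/2,\,1-\gamma^{-2}\}. \tag{13}$$

Indeed, the decrease divided by $d(x)^2$ is at least $3-2$ on an edge that changes the node. It equals $1$ on $P_0\to Q_0$ and on $Q_u\to P_u$. It equals $1-\gamma^{-2}$ on a ramp, and is at least $3/2-1$ on a crossing.

Finally, put

$$\underline\theta=\min\{\theta_0,1-\eta_1\},\qquad \Gamma=(\eta_2+\mu/\underline\theta)/c_F .$$

Let $\chi$ be a smooth function on $\mathbb C$ that equals $0$ for $|v|\le1/2$ and $1$ for $|v|\ge1$. We append one more coordinate $z$, so that $n=2n_*+3$, and place the graph in the hyperplane $z=0$.

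**Lemma 5.** *There are bounded functions $\phi_1,\dots,\phi_N$ on $\mathbb R^n$, with Lipschitz gradients, such that at every vertex $x$*

$$\phi_i(x)=\Gamma F(x)\ \text{ for all }i,\qquad\nabla f_J(x)=\big(\eta_2(x-x^J),\,0\big),\qquad\nabla f_N(x)=\big(\eta_2(x-x^N),\,\chi(v)\big),$$

*where the last entry is the derivative with respect to $z$.*

**Proof.** Call two distinct loop vertices *twins* if they have the same component $y$. We claim that there is $c'>0$ such that distinct vertices $x=[i,y]$ and $x'=[i',y']$ that are not twins satisfy

$$\|x-x'\|\ge c'd(x). \tag{14}$$

Suppose first that $x$ is a loop vertex. If $y'\ne y$, use (9). If $y'=y$, then $x'$ is a track vertex with $i'\ne i$ and $d_{i'}=e(y)/\gamma$, so (11) applies.

Otherwise $d(x)=d_i$, and (11) settles the case $i'\ne i$. Let $i'=i$. If $x$ is a track vertex, use (9) and $e(y)\ge d_i$. If $x$ lies on lane $j$, there are two possibilities. Either $y'$ is on ramp $j$, in which case it is at distance at least $d_i$ from $o_j$. Or it is not, and (9) applies with $a_{l_j}\ge d_i$. This proves (14).

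Next we show that $|F(x)-F(x')|\le C\|x-x'\|^2$ for all vertices. For the terms containing $t_i$ and $\tau(y)$, this is (7). For $\varrho$, it follows from $\varrho(y)\le e(y)^2$ and (9). For $\varsigma$, it follows from (14), as $\varsigma$ vanishes at loop vertices.

Now take $u=\Gamma F$, and let $U(x)$ be either $\eta_2(x-x^N)$ or $\eta_2(x-x^J)$. Then $\|U(x)\|=\eta_2d(x)$. For pairs that are not twins, (8) follows from (14) and the bound on $F$. For twins, $U(x)=U(x')$, and this vector is orthogonal to $x-x'$, so (8) holds again.

Let $u_N$ and $u_J$ be the two Whitney extensions, regarded as functions independent of $z$. Put $f=u_N+\chi(v)\sin z$ and

$$\phi_i=u_J\quad(i\in J),\qquad\phi_i=\frac{Nf-|J|u_J}{N-|J|}\quad(i\notin J).$$

Then $f_J=u_J$ and $f_N=f$, and the stated identities hold at $z=0$. □

### 4.3. Non-Convergence Results

**Proposition 1.** *Let Assumptions 1 and 4 hold. Run Algorithm 1 with the outage sampler on the problem of Lemma 5, from $x_0=[0,o_1]$. Allow any admissible choice of $N_0$, of the function sample sizes and of the function samples. With probability at least $1-\alpha$, the iterates are bounded and have an accumulation point $x_*$ with $\|\nabla f_N(x_*)\|\ge1$.*

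**Proof.** We say that the run *derails* if an iteration with $Z_k\le1$ is performed at a loop vertex.

*(i) Until it derails, the run follows the graph.* Suppose that $x_k=x$ is a vertex and that $\delta_k=\gamma^\ell d(x)$ for an integer $\ell\ge0$, as is the case for $k=0$. The function $\chi$ vanishes at lane and track vertices. Thus, unless the run derails, $g_k=\eta_2(x-x')$, where $x'=x^J$ during an outage and $x'=x^N$ otherwise.

All function estimates agree at vertices. Therefore

$$\mathrm{Pred}_k(\theta)=\theta\delta_k\|g_k\|+(1-\theta)\big(h(N_k)-h(\widetilde N_{k+1})\big)\ge0 .$$

Every $\theta\le1-\eta_1$ satisfies the inequality of Step 4, so $\theta_{k+1}\ge\underline\theta$ by induction.

If $\ell>0$, then $\|g_k\|<\eta_2\delta_k$, and the step is rejected. If $\ell=0$, the trial point is $x'$, and (2) and (13) give

$$\mathrm{Ared}_k(\theta_{k+1})-\mathrm{Pred}_k(\theta_{k+1})\ge\big(\underline\theta(\Gamma c_F-\eta_2)-\mu\big)d(x)^2=0 .$$

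The step is then accepted. By (12), the new radius again has the required form. In particular, the iterates and radii up to derailment depend only on $\{Z_k\}$.

*(ii) Passing a test.* In an active test, each move after $P_0$ along a track or lane edge takes two iterations: one rejection and one acceptance. Let $k$ be the iteration that leaves $Q_1$. The test is *passed*, meaning that $Q_{T_s+2}$ is reached, exactly when $Z_k\le1$ and $Z_{k+2},Z_{k+4},\dots,Z_{k+2T_s}\ge2$. Since the chain counts down, this is equivalent to

$$Z_k\le1\quad\text{and}\quad Z_{k+2}\ge2T_s. \tag{15}$$

If $Z_k=1$, then $Z_{k+2}$ is a copy of $\xi$. If $Z_k=0$, then $Z_{k+2}$ equals $\xi-1$ when $\xi\ge1$, and is a second copy of $\xi$ when $\xi=0$. Hence, on $\{Z_k\le1\}$, the conditional probability of passing is at least $q_s$.

*(iii) Derailment has probability at most $\alpha$.* Suppose that a test is passed on lane $j$. Provided that the outage continues, each ramp step takes one iteration and each crossing step takes two. The loop is thus completed within $n_s+2C_j$ iterations, the first of which is $k+2T_s+1$. All of them are outages if $Z_{k+2}\ge2T_s+n_s+2C_j$.

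By the description of $Z_{k+2}$ in (ii), on $\{Z_k\le1\}$ the conditional probability of passing this test and derailing in its loop is at most

$$2\varepsilon_s(2C_j)\,q_s\le\alpha2^{-j}q_s ,$$

where we used (10). This is at most $\alpha2^{-j}$ times the conditional probability of passing. At most one test is passed on lane $j$. Summing over its tests shows that the run derails on loop $j$ with probability at most $\alpha2^{-j}$. Now sum over $j$.

*(iv) Almost surely, a test is passed on every lane that is entered.* A failed active test consists of $T_s+5$ edges of equal length, wherever the failure occurs. Therefore the time, vertex and radius at entry to a lane determine the iterations $k_1<k_2<\cdots$ at which the successive vertices $Q_1$ are left, for as long as no test is passed.

There are countably many possible entries. So it suffices to show, for each resulting deterministic sequence $\{k_u\}$, that (15) almost surely holds at some $k_u$.

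Let $q^{(u)}=q_s$ if the $u$-th of these tests is in stage $s$. Each complete stage contributes at least $1$ to $\sum_uq^{(u)}$, so this series diverges. By (ii) and the conditional Borel–Cantelli lemma, it is enough to prove that

$$S=\sum_uq^{(u)}\mathbb 1_{\{Z_{k_u}=0\}}=\infty\quad\text{almost surely}.$$

The renewal theorem gives $\mathbb P(Z_k=0\mid Z_0=z)\to1/(1+\mathbb E(\xi))$ for every $z$. Let $E\in\sigma(Z_0,Z_1,\dots)$. Approximating $E$ by events that depend on finitely many $Z_k$, we obtain

$$\mathbb P(E\cap\{Z_k=0\})\to\frac{\mathbb P(E)}{1+\mathbb E(\xi)} .$$

If $E=\{S\le\Lambda\}$ had positive probability for some finite $\Lambda$, it would follow that $\mathbb E(S\mathbb 1_E)=\infty$. This is impossible.

*(v) Conclusion.* With probability at least $1-\alpha$, the run stays on the bounded graph and completes loop $j$ for every $j$. Each loop contains a vertex with $|v|\ge1$, at which $\|\nabla f_N\|\ge1$ by Lemma 5. Any accumulation point of these iterates has the required property. □

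We can now prove the converse of Theorem 2.

**Theorem 3.** *Let $\rho\in(0,1)$ and $\pi\in(1/2,1)$. There is a law of $\xi$, depending only on $\rho$ and $\pi$, whose outage sampler satisfies Assumption 3 with these constants and has the following property.*

*Take any $N\ge2$, any nonempty proper subset $J$, any $h$ satisfying Assumption 1, and any parameters of Algorithm 1 with $\gamma^2\rho>1$. Then there are a starting point and bounded functions $\phi_1,\dots,\phi_N$ with Lipschitz gradients, in a dimension that is an absolute constant, such that almost surely the iterates are bounded and*

$$\liminf_{k\to\infty}\|\nabla f_N(X_k)\|=0,\qquad\limsup_{k\to\infty}\|\nabla f_N(X_k)\|\ge1 .$$

*This holds for every admissible choice of the function samples.*

**Proof.** Let $\mathbb P(\xi=s!)=\omega2^{-s}\rho^{s!}$ for $s\ge3$, and put the remaining mass at $0$. Then $\mathbb E(\rho^{-\xi})<\infty$, and $\mathbb E(\xi)\le1-\pi$ if $\omega>0$ is small. Lemma 4 gives Assumption 3, and Theorem 1 gives the statement on the liminf.

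Choose $\vartheta\in(0,1)$ with $\gamma^{2\vartheta}\rho>1$. For $s\ge3$, set $T_s=(s-1)!$ and $n_s=\lceil\vartheta s!\rceil$. Then $q_s\ge\omega2^{-s}\rho^{s!}$, and

$$\sum_s\frac{T_s\gamma^{-2n_s}}{q_s}\le\frac1\omega\sum_s2^s(s-1)!\,(\gamma^{2\vartheta}\rho)^{-s!}<\infty .$$

For fixed $c$ and large $s$, the interval $[2T_s,\,2T_s+n_s+c]$ lies strictly between $(s-1)!$ and $s!$. Hence $\varepsilon_s(c)=0$, and Proposition 1 applies with $\alpha=0$. □

The choice $N_0=N$ is allowed in Theorem 3. The failure therefore persists when all function values are exact, in which case the second accuracy requirement of [5] holds at every iteration.

The gaps in the support of $\xi$ serve only to reach the exact threshold and probability one. The failure also occurs for a standard heavy-tailed law.

**Theorem 4.** *Let $\mathbb P(\xi\ge t)=\omega t^{-\beta}$ for integers $t\ge1$, where $\beta>1$ and $\omega\in(0,1)$. Take any $N\ge2$, any nonempty proper subset $J$, any $h$ satisfying Assumption 1, any parameters of Algorithm 1, and any $\alpha>0$. Then there are a starting point and bounded functions $\phi_1,\dots,\phi_N$ with Lipschitz gradients such that, with probability at least $1-\alpha$, the iterates generated with the outage sampler are bounded and have a nonstationary accumulation point.*

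**Proof.** Take $T_s=2^s$ and $n_s=s^2$. Then $q_s=\omega(2^{s+1}+1)^{-\beta}$, so the series in Assumption 4 converges for every $\gamma>1$. Moreover, $\varepsilon_s(c)=O((s^2+c)2^{-s})$. Apply Proposition 1. □

Long outages alone are not the cause of the failure. Suppose that $\mathbb P(\xi\ge t)=\omega q^t$ for $t\ge1$, with $\mathbb E(\xi)<1/2$. Then $\min\{Z_k,2\}$ is a three-state Markov chain. Theorem 2, applied with a filtration that records only this chain and the run, gives convergence for every $\gamma$, however close $q$ is to one. In Theorems 3 and 4, by contrast, the age of an outage predicts that it will continue.

## 5. Conclusions

Under geometrically forgetting samples, the complexity bound of SIRTR and its lim-type convergence have different ranges of validity. The first holds for every drift rate $\rho<1$. The second is guaranteed exactly when $\gamma\le\rho^{-1/2}$, and above this threshold no probability of accuracy short of one restores it. The condition can always be met by reducing $\gamma$ when $\rho$ is known, whereas no choice of $\gamma$ protects against power-law outages.

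Our counterexamples have Lipschitz gradients, depend on the parameters of the algorithm, and are not analytic by construction. We leave open whether the threshold persists for analytic losses, such as the sigmoid least-squares loss tested in [5].

## References

1. Bandeira, A.S.; Scheinberg, K.; Vicente, L.N. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.* **2014**, *24*, 1238–1264.
2. Chen, R.; Menickelly, M.; Scheinberg, K. Stochastic optimization using a trust-region method and random models. *Math. Program.* **2018**, *169*, 447–487.
3. Morini, B.; Rebegoldi, S. Inexact Restoration via random models for unconstrained noisy optimization. *arXiv* **2024**, arXiv:2402.12069.
4. Bellavia, S.; Krejić, N.; Morini, B.; Rebegoldi, S. A stochastic first-order trust-region method with inexact restoration for finite-sum minimization. *Comput. Optim. Appl.* **2023**, *84*, 53–84.
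5. Bellavia, S.; Morini, B.; Rebegoldi, S. On the convergence properties of a stochastic trust-region method with inexact restoration. *Axioms* **2023**, *12*, 38.
6. Scheinberg, K.; Xie, M. Stochastic adaptive optimization with unreliable inputs: A unified framework for high-probability complexity analysis. *arXiv* **2025**, arXiv:2511.19411.
7. Huang, C.; Zhang, Z. Non-convergence analysis of probabilistic direct search. *arXiv* **2026**, arXiv:2606.01320.
8. Yuan, Y. An example of non-convergence of trust region algorithms. In *Advances in Nonlinear Programming*; Kluwer: Dordrecht, The Netherlands, 1998.
9. Benveniste, A.; Métivier, M.; Priouret, P. *Adaptive Algorithms and Stochastic Approximations*; Springer: Berlin, Germany, 1990.
10. Sun, T.; Sun, Y.; Yin, W. On Markov chain gradient descent. In *Advances in Neural Information Processing Systems 31*, 2018.
11. Cartis, C.; Scheinberg, K. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.* **2018**, *169*, 337–375.
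12. Cartis, C.; Gould, N.I.M.; Toint, P.L. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* **2010**, *20*, 2833–2852.
13. Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.* **1935**, *1*, 514–517.
14. Meyn, S.P.; Tweedie, R.L. *Markov Chains and Stochastic Stability*, 2nd ed.; Cambridge University Press: Cambridge, UK, 2009.
15. Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* **1983**, *111*, 429–448.
16. Stein, E.M. *Singular Integrals and Differentiability Properties of Functions*; Princeton University Press: Princeton, NJ, USA, 1970.
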